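# Layered Cost Decomposition: Tight Runtime Bounds for the $K$-valued (1+1)-EA Across Additive Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

When an evolutionary algorithm assigns one of $K$ modules to each location of a model, some wrong modules are usually better than others. How much can such graded quality slow down the search? This paper analyzes the decomposed $K$-valued (1+1)-EA for arbitrary additive scores. The idea is to split the cost of each location into layers that behave almost like bits, and to track how cost flows between them. For $L$ locations in groups of $n$, the expected time is $O(Kn(\log 2L+\min\{\log K,\sqrt n\}))$. In the worst case, this bound is tight when $\ln K\le n^{1/2-\delta}$ or $\ln K\ge\sqrt n\ln n$, and within a factor $O(\log n)$ of tight otherwise. The results sharpen and generalize the convergence theorem of modular universal reparameterization. They also answer an open question on linear functions over finite alphabets: The worst-case time is $O(Kn\log n)$ if and only if $K$ is polynomially bounded in $n$.

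## 1 Introduction

Modular approaches to multi-task learning must decide which module to use where. In modular universal reparameterization (MUiR), Meyerson and Miikkulainen [8] map $L$ locations to $K$ modules by splitting the mapping into $D$ submappings of length $n=L/D$ and evolving them in parallel. Their main theorem bounds the expected time by $O(Kn\log n\log D)$. It assumes that each location has one right module, and that all other modules are equally bad.

This assumption hides a difficulty. If quality is graded, a location can improve many times before it finds its best module, and each improvement can pay for damage elsewhere. Repairing that damage produces further improvements, and thus further damage. A natural question follows: How long can such cascades last?

This paper determines their worst-case length, up to a constant factor for all $K$ outside a narrow range. For polynomially many modules, the expected time is $\Theta(Kn\log L)$ on every additive score with a unique optimum. With more modules, cascades can add a term of order $Kn\log K$, which eventually saturates at $Kn^{3/2}$.

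## 2 Problem Statement and Related Work

Each submapping $\psi_d$ has an *additive* score
$$h_d(\psi_d)=\sum_{i=1}^n h_{di}(\psi_d(i)),$$
where each $h_{di}$ is an arbitrary real table over $K\ge2$ modules. In each iteration, each location is independently resampled with probability $\chi/n$, in which case it *draws* a uniformly random module. For each $d$, the offspring replaces the parent if it scores higher. Ties are either always accepted or always rejected. The runtime $\tau$ is the first iteration at which all submappings are optimal.

MUiR's algorithm, with one offspring, has $\chi=1$. More generally, assume $\chi\le1$ or $n\ge2\chi$. Hidden constants depend only on positive upper and lower bounds for $\chi$, and $\log$ has base 2.

The question is then: *How large can $\mathbb E\tau$ be?* A full answer must (1) cover arbitrary tables, and (2) give the right dependence on $K$. Existing analyses do not do both.

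The scores called linear in [8] award a positive weight for the right module and zero otherwise. They are called *match scores* here. The analysis in [8] builds on Witt's tight bounds for bit strings [11], which use multiplicative drift [4] with an instance-dependent potential [2]. These results concern two-valued tables, so they do not meet condition (1). Neither does the sharp bound $(1+o(1))e(K-1)n\ln n$ of Doerr, Doerr, and Kötzing [1], which concerns $K$-valued OneMax functions.

The closest work studies *$K$-ary linear functions* $\sum_i w_iv_i$ on $\{0,\dots,K-1\}^n$, with $D=1$. Doerr, Johannsen, and Schmidt [3] proved $O(n\log n)$ for $K=3$, and ruled out weight-independent linear potentials for large $K$. Doerr and Pohl [6] proved the upper bound
$$(1+o(1))\tfrac{e^c}{c}(K-1)n\ln n+O(K^3n\log\log n)$$
when each location changes with probability $c/n$, i.e., when $\chi=cK/(K-1)$. This bound has the right order only for $K$ at most polylogarithmic in $n$, so it does not meet condition (2). Whether larger alphabets really cause worse behavior is listed as open by Doerr and Neumann [5, Sec. 7.3.1], and a 2026 account reports the same bound [7].

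## 3 Layered Cost Decomposition

This section decomposes costs into layers, constructs a potential for weighting them, and states the resulting runtimes. Throughout,
$$q=\frac{\chi}{Kn}\le\frac12,\qquad p=(1-(K-1)q)^{n-1}\ge e^{-2\chi}.$$
That is, $q$ is the probability that a given location draws a given module, and $p$ is the probability that mutation leaves the other $n-1$ locations unchanged.

### 3.1 Decomposition into layers

Fix one submapping. Rank the modules at location $i$ by their *cost*, i.e., their shortfall from the best score there: $0=c_i(1)\le\dots\le c_i(K)$. Given $\varepsilon\in(0,1]$, let
$$r_0=1,\qquad r_{j+1}=\lfloor(1+\varepsilon)r_j\rfloor+1,$$
so that $r_j\ge\max\{j+1,(1+\varepsilon)^j\}$. For each $j$ with $r_j<K$, the *layer* $a=(i,j)$ has *level* $j$. When location $i$ holds rank $v$, its *load* is
$$z_a(v)=c_i(\min\{v,r_{j+1}\})-c_i(\min\{v,r_j\}).$$
The loads at a location are nondecreasing in $v$ and sum to its cost. Let $z_a$ and $z'_a$ denote the loads before and after an iteration. If $z_a>0$, three properties hold.

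- **(P1)** Let $C_a$ be the event that $i$ draws a rank at most $r_j$ and mutation changes no other location. It has probability $pr_jq$. On $C_a$, the offspring is accepted, $z_a'=0$, and no load increases.
- **(P2)** The load decreases only if $i$ draws a rank below $r_{j+1}$, which has probability at most $2r_jq$.
- **(P3)** A partial decrease, $0<z_a'<z_a$, requires a rank strictly between $r_j$ and $r_{j+1}$, which has probability at most $\varepsilon r_jq$.

Since total cost never increases, load can be treated as a fluid. Let $z_a^-=(z_a-z_a')^+$, $z_a^+=(z'_a-z_a)^+$, and $\Delta=\sum_az_a^-\ge\sum_az_a^+$. With $0/0=0$, define the flow
$$F(a,a)=\min\{z_a,z_a'\},\qquad F(a,b)=z_a^-z_b^+/\Delta\quad(a\ne b).\tag{1}$$
It satisfies
$$\sum_aF(a,b)=z_b',\qquad\sum_bF(a,b)\le z_a\,I(\text{not }C_a).\tag{2}$$

### 3.2 Reweighting by a potential

Loads can differ by arbitrary factors, so a load $z$ is given a compressed weight $\varphi(z)$. Its price per unit is $g(z)=\varphi(z)/z$. As in Witt's potential for bits [11], weights increase with $z$ while prices decrease. Fluid then gains value only by moving to a smaller load. The following lemma bounds this gain for direct moves, and for moves through an intermediate load $w$. Write $|\eta|$ for the total mass of a measure, and let
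$$k_z(y,w)=\min\{y,w\}\min\{1,z/w\},\qquad k_z(y,0)=0.$$

**Lemma 3.1** (proof in S.1). *For every finitely supported finite measure $\eta$ on $(0,\infty)$, there is a nondecreasing $\varphi:(0,\infty)\to[1,e^{8|\eta|}]$ such that $g$ is nonincreasing and, for all $z>0$,*
$$\int y\,(g(y)-g(z))^+\,d\eta(y)\le\varphi(z),\tag{3}$$
$$\iint k_z(y,w)\,(g(y)-g(z))^+\,d\eta(y)\,d\eta(w)\le4\varphi(z).\tag{4}$$

### 3.3 Runtime of the decomposed algorithm

Let $Q$ be the largest number of distinct values in any one table, and let $R=\min\{Q,\log K\}$. Following the fluid for one iteration gives the first result (proof in S.2).

**Theorem 3.2.** *For all additive scores and every initial mapping,*
$$\mathbb E\tau\le\frac{\ln L+O(R+R^{1/3}\log^{2/3}L)}{pq}=O\big(Kn(\log L+R)\big).$$

High levels empty quickly, so they contribute little delay even when there are many of them. Following the fluid through the whole run makes this observation precise (proof in S.3).

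**Theorem 3.3.** *For all additive scores and every initial mapping, $\mathbb E\tau=O(Kn(\sqrt n+\log D))$.*

The term $Kn\log L$ is always needed. The next result adapts the Hamming-distance approach of [1, 11] to $D$ submappings (proof in S.4).

**Theorem 3.4.** *If each $h_d$ has a unique optimum and initialization is uniformly random, then $\mathbb E\tau=\Omega(Kn\log2L)$. As $n\to\infty$, $\mathbb E\tau\ge(1-o(1))\ln L/(pq)$.*

Under these assumptions, if $n\to\infty$ and $R=o(\log L)$, the leading constant is therefore determined:
$$\mathbb E\tau=(1+o(1))\,\frac{e^{\chi(1-1/K)}}{\chi}\cdot\frac{KL\ln L}{D}.$$
This case includes match scores for every $K$, since they have $Q=2$. For graded scores, however, long cascades do occur (proof in S.5).

**Theorem 3.5.** *Let $K\ge n\ge3$ and $m=\lfloor\min\{\ln K/\ln n,\sqrt n\}\rfloor$. Suppose $h_1(v)=-\sum_iK^{n-i}v_i$ on $\{0,\dots,K-1\}^n$, and initialization is uniformly random. Then $\mathbb E\tau=\Omega(Kn\,m\ln(5n/m^2))$.*

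Together, these bounds give the main result (proof in S.6).

**Corollary 3.6.** *Fix $\delta>0$. If $\ln K\le n^{1/2-\delta}$ or $\ln K\ge\sqrt n\ln n$, the worst-case expected time over additive scores is*
$$\Theta\big(Kn(\log2L+\min\{\log K,\sqrt n\})\big),$$
*with constants that may depend on $\delta$. For all other $K$, this expression is an upper bound that is tight within a factor $O(\log 2n)$. Both statements also hold for $K$-ary linear functions. For $D=1$ and $n\to\infty$, their worst case is $O(Kn\log n)$ if and only if $\log K=O(\log n)$.*

Table 1 compares these runtimes with earlier ones.

**Table 1:** *Worst-case expected times.* Logarithms are read as at least 1.

| Scores | Earlier bound | This paper |
|---|---|---|
| Match, any $K$ and $D$ | $O(Kn\log n\log D)$ [8] | $\Theta(Kn(\log n+\log D))$ |
| $K$-ary linear, $D=1$, $\ln K\le n^{1/2-\delta}$ | $O(Kn\log n+K^3n\log\log n)$ [6] | $\Theta(Kn\log(Kn))$ |
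| Additive, $\ln K\le n^{1/2-\delta}$ | – | $\Theta(Kn\log(KL))$ |
| Additive, $\ln K\ge\sqrt n\ln n$ | – | $\Theta(Kn(\sqrt n+\log D))$ |

## 4 Discussion and Future Work

MUiR starts with at most one module per location, so $K\le L$. In that regime, graded quality costs only a constant factor under uniform sampling. The analysis does not address multiple offspring or the usage-proportional sampling also studied in [8], and both are natural extensions.

One gap remains. When $\ln K$ lies between $n^{1/2-o(1)}$ and $\sqrt n\ln n$, the bounds can differ by an unbounded factor, which is at most $O(\log n)$. Closing it may require combining the two upper bound arguments.

## 5 Conclusion

This paper extended the runtime guarantee for decomposed module search to arbitrary additive scores. Viewing cost as a fluid that moves between layers yields bounds that are tight outside a narrow range of $K$. In particular, alphabet size affects the worst-case order of the runtime only linearly until it becomes superpolynomial.

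## S Supplemental Material

Below, $\delta_y$ is the unit mass at $y>0$, and $\delta_0$ is the zero measure.

### S.1 Proof of Lemma 3.1

Define
$$\rho(u)=\int\min\{u/y,y/u\}^{1/2}d\eta(y),\qquad\alpha=1-(1+\rho)^{-2},\qquad\varphi(z)=\exp\int_0^z\alpha(u)\frac{du}u.$$
Then $\int_0^\infty\rho\,du/u=4|\eta|$, and $|u\rho'|\le\rho/2$ away from finitely many points. Since $0\le\alpha\le2\rho$, $\varphi$ is nondecreasing and has the stated range.

Let $\kappa=\varphi/(1+\rho)^2$ and $\xi=\varphi/(1+\rho)$. Differentiation gives
$$g'=-\kappa/u^2,\qquad u\varphi'=(2\rho+\rho^2)\kappa\ge\rho\xi,\qquad u\xi'=\xi\Big(\alpha-\frac{u\rho'}{1+\rho}\Big)\ge\frac{\rho\kappa}2,$$
where the last step uses $\alpha\ge\rho/(1+\rho)$. In particular, $g$ is nonincreasing and $\xi$ is nondecreasing.

For $y<z$, substitute $g(y)-g(z)=\int_y^z\kappa\,du/u^2$. The left side of Eq. 3 becomes
$$\int_0^z\kappa(u)\int_{y<u}\frac yu\,d\eta(y)\frac{du}u\le\int_0^z\kappa\rho\frac{du}u\le\varphi(z).$$

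Make the same substitution in Eq. 4. For $w\le u$, use $k_z(y,w)/u\le\sqrt{y/u}\sqrt{w/u}$. This part is at most $\int_0^z\kappa\rho^2du/u\le\varphi(z)$. The part with $w>u$ is at most
$$\int\min\{1,z/w\}\int_0^{\min\{w,z\}}\kappa\rho\frac{du}u\,d\eta(w)\le2\int\min\{1,z/w\}\,\xi(\min\{w,z\})\,d\eta(w).$$
For $w>z$, the last integrand is at most $\xi(z)\sqrt{z/w}$. For $w\le z$, monotonicity gives
$$\xi(w)\le\xi(z)\sqrt{w/z}+\frac12\int_w^z\xi(u)\sqrt{w/u}\,\frac{du}u.$$
So this part is at most $2\xi(z)\rho(z)+\int_0^z\xi\rho\,du/u\le3\varphi(z)$. ∎

### S.2 Proof of Theorem 3.2

Let $\varepsilon\le p/6$. Each location has $O(\varepsilon^{-1}\log K)$ layers, and at most $Q-1$ of them can carry load. Hence
$$\eta=q\sum_b\sum_{v=1}^K\delta_{z_b(v)}$$
has mass $O(R/\varepsilon)$. Apply Lemma 3.1 to $\eta/\varepsilon$, and let $\Phi=\sum_{a:z_a>0}\varphi(z_a)$. Then $\Phi\le ne^{O(R/\varepsilon^2)}$, and $\Phi\ge1$ unless the submapping is optimal.

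Sum below over $z_a>0$ and $z_b'>0$. By Eq. 2, the next potential is
$$\Phi'=\sum_{a,b}F(a,b)g(z_b')\le\sum_a\Big[\varphi(z_a)I(\text{not }C_a)+\sum_bF(a,b)(g(z_b')-g(z_a))^+\Big].$$
Fix $a$ of level $j$. The term $b=a$ vanishes unless the decrease is partial, and is then at most $\varphi(z_a')\le\varphi(z_a)$. By (P3), its expectation is at most $\varepsilon r_jq\varphi(z_a)$.

A term $b\ne a$ requires the draw in (P2), and an independent draw $v$ at the location of $b$. Then $F(a,b)\le z_b'=z_b(v)$. These terms have total expectation at most
$$2r_jq\int y(g(y)-g(z_a))^+d\eta(y)\le2\varepsilon r_jq\varphi(z_a).$$

With (P1), the conditional expectation of $\Phi'$ is thus at most $(1-(p-3\varepsilon)q)\Phi$. Markov's inequality and a union bound over submappings give
$$\Pr(\tau>t)\le L\exp\big(O(R/\varepsilon^2)-(p-3\varepsilon)qt\big).$$
Summing this tail yields $\mathbb E\tau\le(\ln L+O(R/\varepsilon^2))/((p-3\varepsilon)q)$. Choosing $\varepsilon=\min\{p/6,(R/\ln2L)^{1/3}\}$ completes the proof. ∎

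### S.3 Proof of Theorem 3.3

Fix $\varepsilon=e^{-2\chi}/(10+2\chi)$, one submapping, and a horizon $t$. Let $z_a^s$ be the load at time $s$, and $\mathcal F_s$ the history up to $s$. In the spirit of witness arguments such as [9], load that remains at time $t$ is traced backward. The time that the trace spends in each level is then bounded separately.

**Step 1: A modified flow.** Suppose the cost of location $i$ increases by $x_i>0$. Under Eq. 1, a decreasing layer $a$ sends it the amount
$$f_{ai}=z_a^-x_i/\Delta\le\min\{z_a,x_i\}.$$
Let $U_{ai}$ be the old load of $i$ in the levels above that of $a$. Call the pair $(a,i)$ *diverted* if $U_{ai}\ge\max\{x_i,z_a\}$.

For a diverted pair, $a$ instead sends $f_{ai}z_b/U_{ai}$ to each such higher layer $b$. In exchange, $b$ passes the same amount of its own old load to the layers $b'$ of $i$, in proportions $z_{b'}^+/x_i$. Over the diverted pairs at $i$, $\sum_af_{ai}/U_{ai}\le\sum_af_{ai}/x_i\le1$, so no layer passes on more than it has. Row and column sums are unchanged, so Eq. 2 still holds. Let $F_s$ be this flow in iteration $s$.

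**Step 2: Walks.** Given the run, a *backward walk* moves from $b$ at time $s$ to $a$ at time $s-1$ with probability $F_s(a,b)/z_b^s$. A *forward walk* moves from $a$ to $b$ with probability $F_s(a,b)/z_a^{s-1}$, and dies with the remaining probability. The *mass* of a path is its forward probability times its first load. This equals its backward probability times its last load.

If the submapping is suboptimal at time $t$, run a backward walk from its first nonempty layer. Let $T_j$ count the times in $\{0,\dots,t-1\}$ that it spends in level $j$, so that $\sum_jT_j=t$.

Fix $j$, and set
$$r=r_j,\qquad\gamma=\varepsilon rq,\qquad\theta=\frac{\gamma}{4(j+1)^2}.$$
A *node* is a pair $(a,s)$ with $a$ in level $j$, $0\le s\le t$, and $z_a^s>0$. It is an *entry* if $a$ receives flow from another layer in iteration $s$.

Let $G(a,s)$ be the event that, in iteration $s$, the location of $a$ is resampled and some location draws a rank below $r_{j+1}$. It is independent of $\mathcal F_{s-1}$ and has probability at most $2(1+\chi)rq$. Flow from $a$ to another layer requires this event.

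**Step 3: Counting entries.** There is a deterministic measure $\omega$ of mass $O((j+1)^2n)$ such that, for all $s$ and all functions $\zeta\ge0$,
$$\mathbb E\Big[\sum_{\text{entries }(b,s'),\ s'>s}e^{-\theta(s'-s)}\zeta(z_b^{s'})\,\Big|\,\mathcal F_s\Big]\le\int\zeta\,d\omega.\tag{5}$$
Indeed, at an entry the location of $b$ has just drawn its new rank $v>r$. Each $v<r_{j+1}$ is drawn with probability $q$ per iteration, and is covered by the mass $(q/\theta)\delta_{z_b(v)}$.

If $v\ge r_{j+1}$, the load is $z_b(K)$. Either the entry comes from a diverted pair, so that $G(b,s')$ occurs, or the load has just increased to $z_b(K)$. Between two such increases the load must decrease, so $G(b,\cdot)$ occurs. These entries are therefore covered by $(1+4(1+\chi)rq/\theta)\delta_{z_b(K)}$. Summing over the $n$ layers $b$ gives $\omega$, since $rq/\theta=O((j+1)^2)$.

**Step 4: Bounding returns.** Fix a node $(a,s)$ with $s<t$ and load $z$. For a later node $(b,s')$, let $M(a,s;b,s')$ be the total mass of paths between them that avoid level $j$ at intermediate times. It is $\mathcal F_{s'}$-measurable. A forward walk has at most one next visit to level $j$, so
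$$\sum_{(b,s')}M(a,s;b,s')\le z\,I(\text{not }C_a\text{ in iteration }s+1).\tag{6}$$

Now let $s'\ge s+2$ and $y=z_b^{s'}$. Then $M>0$ only if $(b,s')$ is an entry, and
$$M=\sum_{b'}\mu_{b'}\frac{F_{s+1}(a,b')}{z_{b'}^{s+1}}.$$
Here $b'$ ranges over nonempty layers outside level $j$, and $\mu_{b'}$ is the mass of the permitted continuations from $b'$ at time $s+1$. The forward walk gives $\mu_{b'}\le z_{b'}^{s+1}$, and the backward walk gives $\sum_{b'}\mu_{b'}\le y$. There are two cases.

*Case A: the load of $a$ decreases.* Its outflow goes to other locations $i$ with $x_i>0$. Let $v$ be the rank drawn at such an $i$. A layer $b'$ of $i$ below level $j$ contributes at most $k_z(y,z_{b'}(v))$.

Let $V_i(v)\le U_{ai}+x_i$ be the new load of $i$ above level $j$, and consider a layer $b'$ there.

- If $(a,i)$ is diverted, then $F_{s+1}(a,b')/z_{b'}^{s+1}\le z/U_{ai}$ and $V_i(v)\le2U_{ai}$.
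- Otherwise, this ratio is at most $z_a^-/\Delta\le z/\max\{x_i,z\}$, and $V_i(v)\le2\max\{x_i,z\}$.

Either way, the ratio is at most $\min\{1,2z/V_i(v)\}$. These layers together contribute at most $2k_z(y,V_i(v))$.

*Case B: the load of $a$ does not decrease.* Its outflow is caused by diverted pairs $(a',i)$, where $i$ is its own location and $a'$ has lower level. Since $U_{a'i}\ge\max\{z,z_{a'}^s\}$, each pair contributes at most
$$\frac z{U_{a'i}}\cdot\frac{f_{a'i}}{x_i}\min\{y,x_i\}\le\frac z{U_{a'i}}\min\{y,f_{a'i}\}\le k_z(y,z_{a'}^s).$$
A given $a'$ occurs here with probability at most $rq\chi/n$, because its location must draw a rank below $r$ while $i$ is resampled.

In both cases $M\le\sum_{w\in\mathcal W}k_z(y,w)$, for a multiset $\mathcal W$ that is determined at time $s+1$ and does not depend on $(b,s')$. Using (P2) and independence in Case A gives $\mathbb E[\sum_{w\in\mathcal W}\delta_w\mid\mathcal F_s]\le rq\,\nu$, where
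$$\nu=2q\sum_{i,v}\Big(2\delta_{V_i(v)}+\sum_{j'<j}\delta_{z_{(i,j')}(v)}\Big)+\frac\chi n\sum_i\sum_{j'<j}\ \sum_{r_{j'}<v\le r_{j'+1}}\delta_{z_{(i,j')}(v)}.$$
This measure is deterministic, and $|\nu|\le2\chi(j+2)+\chi r=O(r)$.

**Step 5: A potential for level $j$.** Let $\eta_j=q\sum_{i,v}\delta_{z_{(i,j)}(v)}$ and $B=\sqrt{n/r}$. Apply Lemma 3.1 to
$$\eta=(\eta_j+\omega/B+B\nu)/\varepsilon,\qquad|\eta|=O\big((j+1)^2\sqrt{nr}\big).$$
For the node of Step 4, define
$$S=\sum_{(b,s')}M(a,s;b,s')\,g(z_b^{s'})\,e^{-\theta(s'-s)}.$$
Use $g(y)\le g(z)+(g(y)-g(z))^+$, and take expectations given $\mathcal F_s$.

- By Eq. 6, the terms with $g(z)$ contribute at most $(1-prq)\varphi(z)$.
- The excess terms with $s'=s+1$ contribute at most $3\varepsilon rq\varphi(z)$, by the calculation in S.2 with $\eta_j$. That calculation applies because flow from $a$ to another location still requires a decrease of $a$ and a draw at that location.
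- By Step 4, Eq. 5 at time $s+1$, and Eq. 4, the remaining excess terms contribute at most
$$rq\iint k_z(y,w)(g(y)-g(z))^+d\omega(y)\,d\nu(w)\le4\varepsilon^2rq\varphi(z).$$

Since $\varphi\ge1$, the choice of $\varepsilon$ gives
$$\varepsilon\Pr(G(a,s+1))+\mathbb E[S\mid\mathcal F_s]\le\big(1-(p-(9+2\chi)\varepsilon)rq\big)\varphi(z)\le e^{-\gamma}\varphi(z).\tag{7}$$

**Step 6: Time in level $j$.** For nodes, define $W(a,t)=1$ and, for $s<t$,
$$W(a,s)=e^\gamma\Big(I(G(a,s+1))+\sum_{(b,s')}\frac{M(a,s;b,s')}{z_b^{s'}}W(b,s')\Big).$$
Backward induction on $s$ gives
$$\mathbb E[W(a,s)\mid\mathcal F_s]\le\varepsilon^{-1}\varphi(z_a^s)e^{\theta(t-s)}.$$
For the inductive step, condition each summand on $\mathcal F_{s'}$ and apply Eq. 7.

Given the run, consider the nodes visited by the backward walk, in chronological order. The first has time $0$ or is an entry. The last has time $t$ or is followed by the event $G$. The probability of any particular sequence is at most the product of the ratios $M/z_b^{s'}$ over its consecutive pairs.

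Expanding the recursion for $W$ thus shows that the mean of $e^{\gamma T_j}$ over the walk is at most $1+\sum W(a,s)$, summed over entries and time-zero nodes. By Eq. 5, for a constant $C$,
$$\mathbb E[e^{\gamma T_j};\ \text{suboptimal at }t]\le1+\varepsilon^{-1}e^{8|\eta|+\theta t}(n+|\omega|)\le\exp\big(\theta t+C(j+1)^2\sqrt{nr_j}\big).$$

**Step 7: Combining levels.** Since $\sum_{j\ge0}\frac1{2(j+1)^2}<1$, some level has $T_j\ge t/(2(j+1)^2)$. By Markov's inequality,
$$\Pr(\text{suboptimal at }t)\le\sum_j\exp\Big(C(j+1)^2\sqrt{nr_j}-\frac{\varepsilon r_jqt}{4(j+1)^2}\Big).$$
Because $r_j\ge(1+\varepsilon)^j$, the ratio $(j+1)^4/\sqrt{r_j}$ is bounded. So there are constants $C',c'>0$ such that, for $qt\ge C'\sqrt n$, the sum is at most $\sum_je^{-c'(j+1)qt}=O(e^{-c'qt})$. A union bound over the $D$ submappings and summation over $t$ give $\mathbb E\tau=O((\sqrt n+\log D)/q)$. ∎

### S.4 Proof of Theorem 3.4

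Let $u=(K-1)q$, so that $q\le1-u$. With $k\ge1$ wrong locations, the offspring is optimal with probability $q^k(1-u)^{n-k}\le pq$. Let $q'=-\ln(1-pq)$, and suppose each submapping is suboptimal at time $t_0$ with probability at least $\pi$. Independence of the submappings, and concavity in $\pi$, give
$$\mathbb E\tau\ge\pi t_0+\int_0^\infty\big(1-(1-\pi e^{-q's})^D\big)ds\ge\pi\big(t_0+H_D/q'\big),\tag{8}$$
where $H_D\ge\ln(D+1)$ is the harmonic number. Taking $t_0=0$ and $\pi=1/2$ proves the theorem for bounded $n$.

Now let $n\to\infty$. Let $X_t$ count the wrong locations in one submapping, and set
$$k_0=\lfloor n/\ln n\rfloor,\qquad f(k)=\frac1{1+\min\{k,k_0\}}.$$
If $\ell$ of $k$ wrong locations draw their best module, the relative increase of $f$ is at most $\ell/(k-\ell+1)$. For $\ell=1$, an increase also requires that no correct location changes. For $1\le k\le2k_0$, the expected relative increase is therefore at most
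$$q(1-u)^{n-k}+\sum_{\ell=2}^k\binom k{\ell-1}q^\ell\le q\big((1-u)^{n-k}+(1+q)^k-1\big)=(1+o(1))pq.$$
For $k>2k_0$, an increase requires $\ell>k/2$. The expected relative increase is then at most $n2^kq^{k/2}\le n(4q)^{k_0}=o(q)$.

Since $X_0\sim\mathrm{Bin}(n,1-1/K)$, $\mathbb Ef(X_0)\le\frac1{k_0+1}+\frac2{n+1}$. Hence
$$\Pr(X_t=0)\le\mathbb Ef(X_t)\le n^{-1+o(1)}e^{(1+o(1))pqt}.$$
So Eq. 8 applies with $\pi=1-o(1)$ and some $t_0=(1-o(1))\ln n/(pq)$. Since $q'=(1+o(1))pq$, both claims follow. ∎

### S.5 Proof of Theorem 3.5

For bounded $m$, the claim follows from Theorem 3.4. So assume that $m$, and hence $n$ and $K$, exceed a large constant. Let $\beta=\min\{1,\chi\}$ and
$$k=\Big\lceil\frac{40n}{\beta m}\Big\rceil,\qquad\Lambda=\Big\lfloor\frac{\ln(5n/m^2)}{2q}\Big\rfloor.$$

**Step 1: Exposing one location.** Selection under $h_1$ is lexicographic, so the evolution of the first $i$ locations is determined by their own initial values and draws. Let $A_i$ be the finite set of iterations in which this prefix changes. Then $A_i\subseteq A_{i+1}$, and every element of $A_n$ is at most $\tau$. Expose the randomness one location at a time, each for the entire infinite run.

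Call a draw at location $i+1$ during an iteration in $A_i$ a *reset*. Resets are accepted whatever their value. Given the first $i$ locations, they occur independently, with probability $\chi/n$ at each element of $A_i$.

Condition also on the reset times. The value at the last reset, or the initial value if there is none, is uniform. Every later change is to a uniformly random lower value, and adds an element to $A_{i+1}\setminus A_i$.

Let $Z$ count these later changes. Whichever values above $v$ are visited, the first value at most $v$ is uniform on $\{0,\dots,v\}$. So, as in the classical analysis of records [10], each $v\ge1$ is visited independently with probability $1/(v+1)$. Thus $Z$ has mean $H_K-1$ and no larger variance. By Chebyshev's inequality, $\Pr(Z\ge\frac12\ln K)\ge\frac12$.

**Step 2: Growth.** Suppose $|A_i|\ge m$ and $i+2k\le n$. Let $\sigma_i$ be the $m$th largest element of $A_i$. As further locations are exposed, let $Y$ count the prefix changes at times at least $\sigma_i$. Initially $Y=m$.

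The next location has a reset at such a time with probability at least $\beta\min\{Y,n\}/(2n)$. So while $Y<n$, it increases $Y$ by at least $\frac12\ln K$ with probability at least $\beta Y/(4n)$. The number of locations needed to reach $Y\ge n$, truncated at $k$, thus has mean at most
$$\frac{4n}\beta\sum_{\ell=0}^{n-1}\frac1{m+\frac\ell2\ln K}\le\frac{4n}\beta\Big(\frac1m+\frac{4\ln n}{\ln K}\Big)\le\frac{20n}{\beta m}\le\frac k2.$$
By Markov's inequality, $Y\ge n$ after $k$ locations with probability at least $1/2$.

**Step 3: Delay.** Suppose this event occurs. Call one of the next $k$ locations *late* if its last reset occurs at or after $\sigma_i$, gives a nonzero value, and is followed by $\Lambda$ iterations without a draw of zero. Given all previous locations, it is late with probability at least
$$\frac\beta2\cdot\frac12\cdot(1-q)^\Lambda\ge\frac\beta4e^{-2q\Lambda}\ge\frac{\beta m^2}{20n}.$$
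The number of late locations therefore dominates a binomial variable of mean at least $2m$. By Chebyshev's inequality, it is at least $m$ with probability at least $1/2$.

Each late location adds a new prefix change after time $\sigma_i+\Lambda$. Hence $\sigma_{i+2k}\ge\sigma_i+\Lambda$ with probability at least $1/4$, given the first $i$ locations. In every case, $\sigma_{i+2k}\ge\sigma_i$.

**Step 4: Summing delays.** By Step 1, each location adds at least one change with conditional probability at least $1/2$. So $|A_{2k}|\ge k\ge m$ with probability at least $1/2$. Applying Steps 2 and 3 at $i=2k,4k,\dots$ gives
$$\mathbb E\tau\ge\frac\Lambda8\Big(\Big\lfloor\frac n{2k}\Big\rfloor-1\Big)=\Omega\big(Kn\,m\ln(5n/m^2)\big).\qquad∎$$

### S.6 Proof of Corollary 3.6

The upper bound is the minimum of Theorems 3.2 and 3.3. For the lower bound, give every submapping the $K$-ary linear score of Theorem 3.5. Theorem 3.4 supplies the term $Kn\log2L$, which suffices if $n\le2$ or $K<n$. Otherwise $m\ge\frac12\min\{\ln K/\ln n,\sqrt n\}$, and Theorem 3.5 applies.

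- If $\ln K\le n^{1/2-\delta}$, then $\ln(5n/m^2)\ge2\delta\ln n$, giving $\Omega(\delta Kn\log K)$.
- If $\ln K\ge\sqrt n\ln n$, then $m=\lfloor\sqrt n\rfloor$, giving $\Omega(Kn^{3/2})$.
- In all cases $\ln(5n/m^2)>1$, giving $\Omega(Kn\min\{\log K,\sqrt n\}/\log n)$.

Finally, $m\ln(5n/m^2)\ge\min\{\frac m2\ln n,n^{1/4}\}$, as is seen by comparing $m$ with $n^{1/4}$. So if $\log K/\log n$ is unbounded as $n\to\infty$, then so is $\mathbb E\tau/(Kn\log n)$. For $D=1$, the converse follows from Theorem 3.2. ∎
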